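# Rounded Competition – Near Cube-Root Expert Estimation in Dense Gaussian Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competition routes an input according to an activation of each expert's own output. With the softplus activation, CompeteSMoE reports an expert estimation rate of $\widetilde{\mathcal O}(n^{-1/4})$ at each fixed true model. We determine how far a different monotone or convex activation can improve this guarantee in the worst case. We work in the well-specified dense Gaussian model with at most $N\ge2$ experts and unknown weights and variances. The experts are analytic and identifiable, and their ranges share an interval.

Rounding softplus to a staircase with enough steps in that interval gives the maximum likelihood estimator the Wasserstein rate $(\log n/n)^{1/3}$ for the expert parameters. The rate is uniform over all true models, and only its constant depends on $N$. Piecewise linear interpolation gives $(\log n/n)^{1/5}$. Under a mild density condition, no monotone activation beats $n^{-1/3}$ and no convex activation beats $n^{-1/5}$. For linear experts, softplus and ReLU cannot beat $n^{-1/(4N-2)}$ uniformly. In that case the cube-root rate requires $\Omega(\log N)$ steps, and $\mathcal O(\log N\log\log N)$ generic steps suffice.

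## 1 Introduction

A mixture of experts (MoE) combines several predictors through input-dependent weights, which usually come from a router with its own parameters. CompeteSMoE [1, 2] instead lets the experts compete: each weight is computed from an activation $\kappa$ of the expert's output. For softplus, the analysis in [1] gives $\widetilde{\mathcal O}(\epsilon^{-4})$ samples to estimate the experts within $\epsilon$.

That guarantee leaves two questions open. Its constant depends on the true model, so it does not cover experts that are arbitrarily close to one another. Such experts arise naturally when, as in [1], they start as copies of one network. In addition, [1] compares several activations empirically but does not determine what the choice can achieve statistically.

This work shows that the choice changes the worst-case exponent. Suppose that $\kappa$ jumps at a level $\tau$. Two experts at distance $\epsilon$ typically cross $\tau$ at different inputs. On a strip of width about $\epsilon$, one of them is then favored by a constant factor. This shifts the conditional mean by about $\epsilon$ and contributes $\epsilon^3$ to the squared Hellinger distance. The difficulty is that many experts, clustered at many scales, can cancel each other's strips. We show that they can do so when there are few levels, and cannot when there are enough.

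We make three contributions.

1. We prove uniform sample complexities $\widetilde{\mathcal O}(\epsilon^{-3})$ for activations with enough jumps and $\widetilde{\mathcal O}(\epsilon^{-5})$ for activations with enough corners. These hold for fixed $N$ and for analytic, identifiable experts that all reach those levels.
2. We show that these exponents are optimal among all monotone and all convex activations, respectively, provided some interior expert has a bounded output density.
3. For linear experts, we determine the required number of levels up to a factor of order $\log\log N$.

## 2 Competition with Breakpoints

### 2.1 Background

Let $g(x,\theta)$ be a scalar expert, and let $f(\cdot|\mu,\nu)$ be the Gaussian density with mean $\mu$ and variance $\nu$. For an activation $\kappa$, put $w=e^{\kappa}$. A probability measure $G=\sum_i\pi_i\delta_{(\theta_i,\nu_i)}$ defines the conditional density

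$$
p_G(y|x)=\frac{\sum_i\pi_i\,w(g(x,\theta_i))\,f(y|g(x,\theta_i),\nu_i)}{\sum_i\pi_i\,w(g(x,\theta_i))}.\tag{1}
$$

For $\kappa(t)=\log(1+e^t)$, this is the model of [1, Section 3], with the weights $\pi_i\propto\exp(c_i)$ that appear in its loss and proofs.

### 2.2 Routing via Rounded Scores

We call $\kappa$ *piecewise $C^j$* if finitely many *breakpoints* divide $\mathbb R$ into open intervals, on each of which $\kappa$ agrees with a function in $C^j(\mathbb R)$. Given *levels* $\tau_1<\dots<\tau_M$, a piecewise $C^2$ activation has

- **order $\alpha=0$** if it jumps at every level;
- **order $\alpha=1$** if it is continuous on $\mathbb R$ and its derivative jumps at every level.

Both orders arise from simple modifications of softplus.

1. *Rounded softplus* equals $0$ below $\tau_1$ and $\log(1+e^{\tau_m})$ on $[\tau_m,\tau_{m+1})$, where $\tau_{M+1}=\infty$. It is monotone and has order $0$.
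2. *Interpolated softplus* interpolates softplus linearly at the levels, with slope $0$ on the far left and slope $1$ on the far right. It is monotone and convex, and has order $1$.

## 3 Statistical Guarantee and Its Limits

**Problem setting.** We observe i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$. The input has a density bounded above and away from zero on $\mathcal X=(-1,1)^d$, and the response has conditional density $p_{G_*}$. The measure $G_*$ belongs to the set $\mathcal G_N$ of probability measures with at most $N\geq 2$ atoms in $\Theta\times[\nu_-,\nu_+]$. Here $\nu_->0$, and $\Theta$ is a compact Euclidean set with nonempty interior. We assume throughout:

- **(A1)** $g$ is real analytic on a neighborhood of $\overline{\mathcal X}\times\Theta$.
- **(A2)** For $\theta,\theta'\in\Theta$, we have $g(\cdot,\theta)\not\equiv g(\cdot,\theta')$ if $\theta\ne\theta'$, and $\langle\nabla_\theta g(\cdot,\theta),\omega\rangle\not\equiv0$ if $\omega\ne0$.
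- **(A3)** Some nonempty open interval $I$ is contained in $g(\mathcal X,\theta)$ for every $\theta\in\Theta$.

Linear experts $a^\top x+b$ satisfy (A1) and (A2). So do the units $c\log(1+e^{a^\top x+b})$ of [1] when $a\neq0$ and $c\ne0$. To check this, extend any identity to $\mathbb R^d$ by analyticity and let $a^\top x\to\pm\infty$. Assumption (A3) ensures that every expert reaches levels placed in $I$.

Constants may depend on $N$, $\kappa$ and the rest of this setting, but never on $n$ or $G_*$.

**Maximum likelihood estimation.** The likelihood may be discontinuous. We therefore let $\widehat G_n\in\mathcal G_N$ be any estimator for which $\sum_j\log p_{\widehat G_n}(Y_j|X_j)$ is within $1$ of the supremum over $\mathcal G_N$. Write
$$h^2(p,q)=\tfrac12\int(\sqrt p-\sqrt q)^2,\qquad h^2(G,G')=\mathbb E_X\,h^2\big(p_G(\cdot|X),p_{G'}(\cdot|X)\big).$$

**Proposition 3.1.** *If $\kappa$ is piecewise $C^2$, then for all $n\ge2$ and $G_*\in\mathcal G_N$,*
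$$\mathbb P\big(h^2(\widehat G_n,G_*)>C\log n/n\big)\le1/n.$$

The proof is in Appendix A.4. It remains to convert density error into expert error.

**Wasserstein loss.** Define
$$
\mathcal L(G,G')=W_1\Big(\sum_i\pi_i\delta_{\theta_i},\sum_i\pi_i'\delta_{\theta_i'}\Big),\qquad
\mathcal R_n(\kappa)=\inf_{\overline G_n}\sup_{G_*\in\mathcal G_N}\mathbb E\,\mathcal L(\overline G_n,G_*),
$$
where the infimum is over all estimators. The variances are nuisance parameters.

**Theorem 3.2.** *There is an integer $M_0$, depending only on $N,g,\Theta,I$, with the following property. Let $\kappa$ have order $\alpha\in\{0,1\}$ at $M$ levels in $I$, and assume one of:*

- ***(R1)*** *$M\ge M_0$;*
- ***(R2)*** *the experts are linear and $M\ge2N$;*
- ***(R3)*** *the experts are linear, the levels are algebraically independent over $\mathbb Q$, and $M>6L\ln(2L)$, where $L=\log_2(2N)$.*

*Then, for all $G,G'\in\mathcal G_N$,*
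$$
h(G,G')\ge c\,\mathcal L(G,G')^{\alpha+3/2}.\tag{2}
$$
*Consequently, for $n\geq2$,*
$$\sup_{G_*\in\mathcal G_N}\mathbb E\,\mathcal L(\widehat G_n,G_*)\le C(\log n/n)^{1/(2\alpha+3)}.$$

Almost every choice of levels is algebraically independent. The theorem is proved in Appendix A.1.

**Lower bounds.** The next two results, proved in Appendices A.2 and A.3, apply to every estimator.

**Theorem 3.3.** *Suppose that $g(X,\theta_0)$ has a bounded density for some interior point $\theta_0$ of $\Theta$, as holds in both examples above.*

*(a) If $\kappa$ has locally bounded variation, then $\mathcal R_n(\kappa)\ge cn^{-1/3}$. This covers all monotone activations and all activations of order $0$.*

*(b) If $\kappa$ is an indefinite integral of a function of locally bounded variation, then $\mathcal R_n(\kappa)\ge cn^{-1/5}$. This covers all convex activations and all activations of order $1$.*

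**Theorem 3.4.** *Let the experts be linear, and let $\kappa$ be piecewise $C^\infty$ with $M\ge1$ breakpoints. Let $k\ge1$ be an integer. Suppose that $(k+1)^M\le2N$, or that the breakpoints are equally spaced and $2k^2M^3\le N$. Then $\mathcal R_n(\kappa)\ge cn^{-1/(2k)}$.*

We draw four consequences.

*(i) Expert estimation rates.* A true expert of weight $\pi_j^*$ has a fitted parameter within distance $\mathcal L(\widehat G_n,G_*)/\pi_j^*$. With enough levels, rounded softplus therefore estimates it at rate $\widetilde{\mathcal O}(n^{-1/3})$. This improves on the pointwise rate $\widetilde{\mathcal O}(n^{-1/4})$ for over-specified experts in [1], and it needs no separation between experts.

*(ii) The usual activations.* Softplus, SiLU, sigmoid, ReLU and the absolute value are all piecewise $C^\infty$ with one breakpoint, possibly a redundant one. For linear experts, Theorem 3.4 shows that each requires $\Omega(\epsilon^{-(4N-2)})$ samples in the worst case. This does not contradict a pointwise guarantee.

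*(iii) The role of competition.* Replace $w(g(x,\theta_i))$ in (1) by any positive router score $R(x,\beta_i)$ with free parameters $\beta_i$. Taking all $\beta_i$ equal gives model (1) with $\kappa\equiv0$. Hence the lower bound in (ii) holds for every such router, rounded or not.

*(iv) The number of levels.* For linear experts, take $k=2$ in Theorem 3.4. The fewest breakpoints that allow the rate $\widetilde{\mathcal O}(n^{-1/3})$ then lies between $\log_3(2N)$ and $6L\ln(2L)+1$. For equally spaced breakpoints, it lies between $N^{1/3}/2$ and $2N$.

## 4 Related Work

### 4.1 Mixture of Experts

The closest work is [1], together with its predecessor [2], which studies norm-based competition. Both give pointwise rates. Pointwise rates under softmax routing are governed by polynomial systems [3], which were recently revisited in [4]. The dependence of inverse bounds on expert separation is studied in [5].

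For smooth, strongly identifiable univariate mixtures, Heinrich and Kahn [6] established the minimax rate $n^{-1/(4N-2)}$ and distinguished it from the pointwise rate; see also [7]. The case $M=1$ of Theorem 3.4 is their moment-matching idea, applied along a direction that fixes the breakpoint. Theorem 3.2 shows that competition can remove this dependence of the exponent on $N$, even though the experts and the noise density remain analytic.

### 4.2 Singular Models and Discrete Tomography

It is classical that discontinuities can accelerate estimation [8]. Here the discontinuities of different components can merge or cancel, and the normalization in (1) can hide their leading effect.

For parallel linear experts, each level reveals a projection of a planar point set. This connects the problem to reconstruction from projections [9]. The product construction in Theorem 3.4 is a higher-order version of the switching components of that subject.

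Matoušek, Přívětivý and Škovroň [10] showed that $M$ generic directions determine sets of $2^{\Omega(M/\log M)}$ points. The graph and determinant argument for (R3) follows their approach. We include a proof because we need it for points that may merge.

## 5 Conclusion

Under the assumptions of Section 3, the best worst-case sample exponent of competition is $3$ among monotone activations and $5$ among convex activations. Rounding and interpolating softplus attain these exponents for every fixed $N\geq2$.

The results have several limits. As in the theory of [1], the model is dense and well specified, so changing the activation also changes the data distribution. The constants are not explicit and depend on $N$ and on the sizes of the jumps. We give no rate for the variances and no efficient algorithm. A logarithmic factor in the risk and a factor $\log\log N$ in the number of levels remain open.

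---

# Supplement

## A Proof of Theoretical Results

### A.1 Proof of Theorem 3.2

#### A.1.1 Preliminaries

The first lemma isolates a group of experts despite the unknown variances.

**Lemma A.1.** *Fix $k$, $\eta>0$, and a compact set of means and positive variances. Let $p=\sum_{i\le k}\pi_if(\cdot|\mu_i,\nu_i)$ and $\tilde p=\sum_{i\le k}\tilde\pi_if(\cdot|\mu_i,\nu_i)$ be mixtures with parameters in this set, with zero weights and repetitions allowed. If $|\mu_i-\mu_j|\ge\eta$ for all $i\in\mathcal A$ and $j\notin\mathcal A$, then*
$$
\Big|\sum_{i\in\mathcal A}(\pi_i-\tilde\pi_i)\Big|+\Big|\sum_{i\in\mathcal A}(\pi_i-\tilde\pi_i)\mu_i\Big|\le C\,h(p,\tilde p).
$$

*Proof.* By compactness, it suffices to work near one admissible value $\xi^0$ of $\xi=(\mu_i,\nu_i)_{i\le k}$. Partition the indices into blocks on which $(\mu_i^0,\nu_i^0)$ is constant, with distinct values on distinct blocks. Then $\mathcal A$ is a union of blocks.

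Let $\mathcal O$ be the Noetherian local ring of rational functions of $\xi$ that are regular at $\xi^0$, and let $\mathfrak m$ be its maximal ideal. For a polynomial $P$, put
$$E(P)=\Big(\int P(y)f(y|\mu_i,\nu_i)\,dy\Big)_{i\le k}\in\mathcal O^k.$$
Let $E_B(P)$ be this vector with the entries outside a block $B$ set to zero. Let $\mathcal M\subset\mathcal M'$ be the modules generated by all $E(P)$ and by all $E_B(P)$, respectively. The Artin–Rees lemma [11] gives an integer $D$ with $\mathcal M'\cap\mathfrak m^D\mathcal O^k\subset\mathfrak m\mathcal M'$.

Consider the functionals $P\mapsto\int P\,\partial_\mu^jf(\cdot|\mu_B^0,\nu_B^0)$, over all blocks $B$ and $0\le j\le2D$. They are linearly independent. Indeed, a relation among them gives, by Laplace transform,
$$\sum_BR_B(z)\,e^{\mu_B^0z+\nu_B^0z^2/2}\equiv0$$
with polynomials $R_B$. Comparing growth as $z\to+\infty$ forces every $R_B$ to vanish.

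Given $P$ and $B$, we can therefore choose a polynomial $\tilde P$ whose functionals match those of $P$ at $B$ and vanish at the other blocks. Since $\partial_\nu f=\frac12\partial_\mu^2f$,
$$E_B(P)-E(\tilde P)\in\mathcal M'\cap\mathfrak m^D\mathcal O^k.$$
Thus $\mathcal M'=\mathcal M+\mathfrak m\mathcal M'$, and Nakayama's lemma gives $\mathcal M'=\mathcal M$.

In particular, $(1_{i\in\mathcal A})_i$ and $(\mu_i1_{i\in\mathcal A})_i$ are combinations of finitely many vectors $E(y^j)$, with coefficients bounded near $\xi^0$. Finally, $|\int y^j(p-\tilde p)|\le C_jh(p,\tilde p)$ by Cauchy–Schwarz. ∎

**Lemma A.2.** *Consider a nonempty loopless graph on at most $2N$ vertices, whose edges are colored with $M>6L\ln(2L)$ colors. If every vertex meets every color, then some set of at least two vertices has two spanning trees with no color in common.*

*Proof.* Choose $\rho$ with $6\ln(2L)<\rho<M/L$. Take a minimal nonempty vertex set $U$ for which there is a color set $T$ such that $|T|>\rho\log_2|U|$ and every vertex of $U$ meets every color of $T$ inside $U$. Then $|U|\ge2$ and $|T|>\rho>2$.

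Let $S$ be a nonempty proper subset of $U$. More than $\rho\log_2(|U|/|S|)$ colors of $T$ join $S$ to $U\setminus S$. Otherwise, deleting those colors and passing to $S$ would contradict minimality.

Add the colors of $T$ to the empty graph on $U$ in uniformly random order. Suppose there are currently $c\ge2$ components $S_1,\dots,S_c$. The colors leaving them are unused, and $\sum_j\log_2(|U|/|S_j|)\ge c\log_2c$. So the expected number of components that the next color joins to another component is at least $\rho c\log_2c/|T|$. The new number of components $c'$ satisfies
$$
\mathbb E[\log_2c-\log_2c']\ge\frac{\mathbb E[c-c']}{c}\ge\frac{\rho}{2|T|}\log_2c.
$$
After $\lfloor|T|/2\rfloor\ge|T|/3$ colors, we have $\mathbb E\log_2c\le Le^{-\rho/6}<1/2$. These colors therefore connect $U$ with probability greater than $1/2$. The same holds for the last $\lfloor|T|/2\rfloor$ colors, so both events occur for some order. ∎

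For the next lemma, let $\theta_{1,n},\dots,\theta_{k,n}$ be distinct points of $\Theta$, with $k\le2N$. Assume that $\theta_{l,n}\to\theta_l^*$ and that the normalized pairwise differences converge. Define
$$
D_{ij}(x)=\lim_n\frac{g(x,\theta_{j,n})-g(x,\theta_{i,n})}{\|\theta_{j,n}-\theta_{i,n}\|}.
$$
The convergence is uniform in $x$. The limit is either a nonzero multiple of a difference of two distinct experts or a directional derivative in $\theta$. By (A2), it is a nonzero analytic function.

**Lemma A.3.** *There is $M_0$ such that the following holds under (R1), (R2) or (R3). For every nonempty $V\subset[k]$, there are $i\in V$, a level $\tau$ and $x_0\in\mathcal X$ with*
$$
g(x_0,\theta_i^*)=\tau,\qquad D_{ij}(x_0)\ne0\ \ (j\in V\setminus\{i\}),\qquad\nabla_xg(x_0,\theta_l^*)\ne0\ \ (l\in[k]).
$$

*Proof.* **Case (R1).** Fix $i\in V$ and put
$$F=\prod_{j\in V\setminus\{i\}}D_{ij}\cdot\prod_{l}\|\nabla_xg(\cdot,\theta_l^*)\|^2.$$
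Experts are nonconstant by (A3), so $F$ is a nonzero analytic function and $\{F\ne0\}$ is dense in $\mathcal X$. Hence the exceptional set $I\setminus g(\{F\ne0\},\theta_i^*)$ has empty interior.

Cover $\Theta$ by finitely many closed boxes on which $g$ is analytic. The exceptional sets then belong to finitely many families definable in the o-minimal structure $\mathbb R_{\rm an}$, with the limit points and limit directions as parameters. In such a family, each subset of $\mathbb R$ is a union of a uniformly bounded number of points and intervals [12]. The exceptional sets thus have bounded cardinality. Take $M_0$ larger than this bound.

**Case (R2).** The gradient condition is automatic, and each $D_{ij}$ is affine. Say that $i$ and $j$ *collide at $\tau$* if $D_{ij}$ vanishes on the hyperplane $\{g(\cdot,\theta_i^*)=\tau\}$. This hyperplane then equals $\{g(\cdot,\theta_j^*)=\tau\}$, so the relation is symmetric.

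Each such hyperplane meets $\mathcal X$. It therefore suffices to find $i$ and $\tau$ such that $i$ collides at $\tau$ with no other element of $V$. A nonzero affine function cannot vanish on two distinct parallel hyperplanes, so each pair collides at no more than one level. Hence $M\ge2N$ suffices.

**Case (R3).** Suppose no such $i$ and $\tau$ exist. Apply Lemma A.2 to the collision graph on $V$, colored by levels, to obtain a set $U$ and two trees. We construct pairs $(\beta_j,\gamma_j)_{j\in U}$, not all equal, with
$$
\beta_i+\tau\gamma_i=\beta_j+\tau\gamma_j\quad\text{for every tree edge }ij\text{ of color }\tau.\tag{3}
$$

Suppose first that the limits $\theta_j^*$, $j\in U$, are not all equal. By connectivity, their slopes are parallel to one vector $a$. Writing $g(x,\theta_j^*)=(a^\top x-\beta_j)/\gamma_j$ gives (3).

Suppose instead that all these limits equal $\theta^*$, and fix $j_0\in U$. Divide $g(\cdot,\theta_{j,n})-g(\cdot,\theta_{j_0,n})$ by the diameter of $\{\theta_{j,n}:j\in U\}$. Along a subsequence, we obtain affine limits $y_j$, not all zero, with $y_{j_0}=0$. Along an edge of color $\tau$, the difference $y_i-y_j$ is a multiple of $g(\cdot,\theta^*)-\tau$. Thus $y_j=\beta_j+\gamma_jg(\cdot,\theta^*)$, and (3) holds again.

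After translating one pair to zero, (3) is a square linear system in $2(|U|-1)$ unknowns. Its determinant is an integer polynomial in the levels. Substitute $0$ for the colors of the first tree and $1$ for those of the second. The system then forces $\beta=0$ and $\gamma=0$, so the polynomial is nonzero. By algebraic independence, the original system is nonsingular. This contradicts the nonconstant solution. ∎

#### A.1.2 Main Proof

The risk bound follows from (2) and Proposition 3.1, because $\mathcal L$ is bounded. Suppose that (2) fails. Then there are $G_n,\tilde G_n\in\mathcal G_N$ with $\varepsilon_n=\mathcal L(G_n,\tilde G_n)>0$ and
$$
\int_{\mathcal X}\sum_n\frac{h_n(x)^2}{\varepsilon_n^{2\alpha+3}}\,dx<\infty,\qquad h_n(x):=h\big(p_{G_n}(\cdot|x),p_{\tilde G_n}(\cdot|x)\big).\tag{4}
$$
We pass to subsequences freely and often suppress $n$.

**Step 1: The smallest scale that carries error.** Let $H$ be the difference of the two $\theta$-marginals, divided by $\varepsilon$. Let $\theta_1,\dots,\theta_k$, with $k\le2N$, list the union of their supports. We may assume that these points converge, as do their normalized differences and their weights. We may also assume that all ratios of their pairwise distances converge in $[0,\infty]$.

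Take a Euclidean minimum spanning tree on these points, with a combinatorial type that does not depend on $n$. For an edge $e=(e^+,e^-)$, let $\ell_e$ be its length. Let $m_e$ be the $H$-mass of the component containing $e^+$ when $e$ is deleted. Then
$$
H=\sum_em_e(\delta_{\theta_{e^+}}-\delta_{\theta_{e^-}}),\qquad|m_e|\le1/\varepsilon,\qquad|m_e|\ell_e\le1\le\sum_{e'}|m_{e'}|\ell_{e'}.\tag{5}
$$
The last two inequalities follow from Kantorovich duality. For the first of them, the two components are at distance $\ell_e$, so $\ell_e$ times the indicator of one component is $1$-Lipschitz on the support.

Call $e$ *active* if $\lim|m_e|\ell_e>0$. Let $r$ be the length of the shortest active edge. By (5), $r\ge c\varepsilon$. Call an active edge *short* if $\ell_e=O(r)$. Then
$$
rm_e\to\lambda_e\in\mathbb R\setminus\{0\}\ \text{ for short edges},\qquad|m_e|\min(\ell_e,r)\to0\ \text{ for all other edges}.\tag{6}
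$$

Put two indices in the same *class* if their distance is $o(r)$. In a minimum spanning tree, no edge on the path between two vertices is longer than their distance. Each class is therefore a subtree. After contracting the classes, the short edges form a nonempty forest. Define the *charge* of a class $S$ by
$$
q(S)=\sum_{e\text{ short}}\lambda_e\,(1_{e^+\in S}-1_{e^-\in S}).
$$
The charges sum to zero, and every leaf of the forest has nonzero charge.

Let $\pi_l$ denote the marginal weight of $\theta_l$ under $G_n$. For $\mathcal A\subset[k]$, write
$$Z_{\mathcal A}(x)=\sum_{l\in\mathcal A}\pi_l\,w(g(x,\theta_l)),\qquad Z=Z_{[k]}.$$
A tilde denotes the same quantity for $\tilde G_n$, and $\Delta$ denotes the difference between the two. Both $Z$ and $\tilde Z$ are bounded above and away from zero, and
$$
\Delta Z_{\mathcal A}=Z\,\Delta(Z_{\mathcal A}/Z)+(\tilde Z_{\mathcal A}/\tilde Z)\,\Delta Z.\tag{7}
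$$

**Step 2: The scale tends to zero.** Suppose that $\lim r>0$. The classes are then the sets of indices with a common limit $\theta_S^*$.

By (4) and analyticity, we can choose $x$ such that $h_n(x)=o(\varepsilon)$ and the values $g(x,\theta_S^*)$ are distinct and avoid all breakpoints. By (5) and (6),
$$r\,\Delta Z_S(x)/\varepsilon\to q(S)\,w(g(x,\theta_S^*)).$$
Lemma A.1 gives $\Delta(Z_S/Z)(x)=o(\varepsilon)$. Hence (7) yields $q(S)=\zeta\lim\sum_{l\in S}\tilde\pi_l$, where $\zeta$ does not depend on $S$. Summing over $S$ gives $\zeta=0$. All charges then vanish, which is a contradiction. Therefore $r\to0$.

**Step 3: Magnifying one level crossing.** Let $V$ contain one index from each class of nonzero charge. Take $i,\tau,x_0$ from Lemma A.3, and choose a direction $v$ with $\partial_vg(x_0,\theta_l^*)\ne0$ for all $l$.

By Fubini's theorem, the sum in (4) is integrable on almost every line parallel to $v$. Moving $x_0$ slightly along the level set, we may assume that this holds for the line through $x_0$. Rescale $v$ so that $\partial_vg(x_0,\theta_i^*)=1$.

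Choose points $x_n\to x_0$ on this line with $g(x_n,\theta_{i,n})=\tau$. From now on, evaluate all functions at $x_n+ruv$, with $u$ in a bounded set. Since $r\ge c\varepsilon$, we have $\varepsilon^{2\alpha+3}/r\le C\varepsilon^2r^{2\alpha}$. Thus
$$
\frac{h_n}{\varepsilon r^{\alpha}}\to0\quad\text{in }L^2_{\rm loc}(du).\tag{8}
$$

Put $\mathcal A=\{l:g(x_0,\theta_l^*)=\tau\}$. All indices in one tree of the short-edge forest share a limit, and that tree contains an element of $V$. If this limit differs from $\theta_i^*$, Lemma A.3 places the tree outside $\mathcal A$. So every short edge that meets $\mathcal A$ has both endpoints converging to $\theta_i^*$.

For indices $l$ with limit $\theta_i^*$, let $y_l(u)=(g(x_n+ruv,\theta_l)-\tau)/r$. Then $y_l(u)-y_l(0)\to u$, and we may assume that $-y_l(0)\to u_l\in[-\infty,\infty]$. These limits have three properties.

- The value $u_l$ depends only on the class of $l$, and $u_i=0$.
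- At the ends of a short edge, the two values are both finite or are the same infinity.
- If $j\in V\setminus\{i\}$ has limit $\theta_i^*$, then $u_j\ne0$. Indeed, $y_j(0)=r^{-1}\|\theta_j-\theta_i\|\,(D_{ij}(x_0)+o(1))$.

Summing over the short edges in $\mathcal A$ with finite values, define
$$
\Phi(u)=\sum_e\lambda_e\big[(u-u_{e^+})_+-(u-u_{e^-})_+\big].
$$
This function is continuous, piecewise linear, and constant near each of $\pm\infty$. Its slope jumps at $0$ by the charge of the class of $i$. In particular, **$\Phi$ is not constant**.

**Step 4: Limits of test functions.** Let $\Psi=\varphi_1\cdot(g-\tau)_++\varphi_2$, where $\varphi_1,\varphi_2$ are $C^1$ functions of $(x,\theta)$ near the points $(x_0,\theta_l^*)$, $l\in\mathcal A$. Put
$$\Psi_l(u)=1_{l\in\mathcal A}\,\Psi(x_n+ruv,\theta_l).$$
Along a subsequence, locally uniformly in $u$,
$$
\sum_lH(\{\theta_l\})\,\Psi_l(u)\to\varphi_1(x_0,\theta_i^*)\,\Phi(u)+\text{constant}.\tag{9}
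$$

To prove this, expand the sum by (5). It is bounded because $|\Psi_{e^+}-\Psi_{e^-}|\le C\ell_e$. Between $0$ and $u$, the contribution of $e$ changes by at most $C|m_e|\min(\ell_e,r)$. By (6), only short edges matter. At an endpoint $l$ of a short edge in $\mathcal A$,
$$
\frac{\Psi_l(u)-\Psi_l(0)}r=\varphi_1(x_0,\theta_i^*)\big[y_l(u)_+-y_l(0)_+\big]+u\,\partial_v\varphi_2(x_0,\theta_i^*)+o(1).
$$
The linear term cancels between the two endpoints. So does the bracket when $u_l$ is infinite. This proves (9).

Next fix any $t\in\mathbb R$, and let $\chi_l(u)=1\{g(x_n+ruv,\theta_l)>t\}$, optionally multiplied by $1_{l\in\mathcal A}$. On bounded intervals,
$$
\int r\,|m_e|\,|\chi_{e^+}-\chi_{e^-}|\,du\le C|m_e|\min(\ell_e,r).\tag{10}
$$
The bound with $r$ is immediate. The bound with $\ell_e$ is needed only when the endpoints share a limit. In that case $|\partial_vg|$ is bounded below, so the indicators differ on a set of length $O(\ell_e/r)$.

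Let $J\ne0$ be the jump at $\tau$ of $w$ if $\alpha=0$, and of $w'$ if $\alpha=1$. If $\alpha=0$, then away from its breakpoints $w$ is a locally Lipschitz function plus finitely many steps. The Lipschitz part contributes $O(r)$ to $r\Delta Z_{\mathcal A}/\varepsilon$ and to $r\Delta Z/\varepsilon$. Using (6) and (10) for $\alpha=0$, and (9) for $\alpha=1$, we obtain
$$
\begin{aligned}
\alpha=0:&\quad r\Delta Z_{\mathcal A}/\varepsilon\to J\Phi'&&\text{in }L^1_{\rm loc},\\
\alpha=1:&\quad\Delta Z_{\mathcal A}/\varepsilon\to J(\Phi+c_1)&&\text{locally uniformly}.
\end{aligned}\tag{11}
$$
Moreover, $r^{1-\alpha}\Delta Z/\varepsilon$ is bounded in $L^1_{\rm loc}$. This follows from (10) if $\alpha=0$, and from the local Lipschitz continuity of $w$ if $\alpha=1$.

**Step 5: The normalization cannot hide $\Phi$.** Put
$$\psi(t)=(t-\tau)w(t),\qquad P_{\mathcal A}=\sum_{l\in\mathcal A}\pi_l\,\psi(g(\cdot,\theta_l)).$$
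The means indexed by $\mathcal A$ stay separated from the others. Lemma A.1 therefore gives
$$
|\Delta(Z_{\mathcal A}/Z)|+|\Delta(P_{\mathcal A}/Z)|\le Ch_n.\tag{12}
$$

Suppose that $\sum_{l\in\mathcal A}\tilde\pi_l\to0$. Multiply (7) by $r^{1-\alpha}/\varepsilon$. Its right side tends to zero in $L^1_{\rm loc}$, by (8), (12) and Step 4. Then (11) makes $\Phi$ constant, which is false.

We may thus assume that $\tilde Z_{\mathcal A}\ge c>0$. Cross-multiplying in (12) gives $|P_{\mathcal A}\tilde Z_{\mathcal A}-\tilde P_{\mathcal A}Z_{\mathcal A}|\le Ch_n$. By (8), along a subsequence,
$$
\frac{\tilde Z_{\mathcal A}\,\Delta P_{\mathcal A}-\tilde P_{\mathcal A}\,\Delta Z_{\mathcal A}}{\varepsilon r^\alpha}\to0\quad\text{for almost every }u.\tag{13}
$$
We may also assume that the convergence in (11) holds almost everywhere.

*Order $0$.* Near $\tau$, the function $\psi$ is $J(t-\tau)_+$ plus a $C^1$ function. By (9), $\Delta P_{\mathcal A}/\varepsilon\to J\Phi_1$, where $\Phi_1$ is $\Phi$ plus a constant.

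The functions $B_n=\tilde P_{\mathcal A}/r$ are uniformly Lipschitz in $u$ on bounded sets. Applying (11) and (13) at a point where $\Phi'\ne0$ shows that they are locally bounded. Hence $B_n\to B$ along a subsequence, with $B$ continuous. Multiplying (13) by $\Phi_1/J$ gives
$$
B\,\Phi_1\Phi_1'\ge c\,\Phi_1^2\quad\text{away from the corners of }\Phi_1.
$$
Thus $\Phi_1$ vanishes near $\pm\infty$, and $\Phi_1^2$ has a positive maximum at some point $u_*$. The product $\Phi_1\Phi_1'$ is nonnegative just to the left of $u_*$ and nonpositive just to the right. Taking one-sided limits in the inequality gives both $B(u_*)>0$ and $B(u_*)<0$, a contradiction.

*Order $1$.* Near $\tau$, the derivative $\psi'$ is $2J(t-\tau)_+$ plus a $C^1$ function. Applying (9) to $\psi'(g)\,\partial_vg$ gives
$$
\frac d{du}\,\frac{\Delta P_{\mathcal A}}{\varepsilon r}\to J(2\Phi+c_2)\quad\text{locally uniformly}.
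$$
The functions $B_n=\tilde P_{\mathcal A}/(r\tilde Z_{\mathcal A})$ are uniformly Lipschitz in $u$, and (13) becomes
$$
\frac{\Delta P_{\mathcal A}}{\varepsilon r}-B_n\frac{\Delta Z_{\mathcal A}}\varepsilon\to0\quad\text{almost everywhere}.
$$
Subtract this relation at two points where $\Phi$ takes different values. Together with (11), this shows that $B_n$ is locally bounded.

Almost everywhere,
$$B_n'=\frac{\partial_v\tilde P_{\mathcal A}-rB_n\,\partial_v\tilde Z_{\mathcal A}}{\tilde Z_{\mathcal A}}.$$
Both $\partial_v\tilde P_{\mathcal A}$ and $\tilde Z_{\mathcal A}$ vary by $O(r)$ on bounded sets of $u$, and $\partial_v\tilde Z_{\mathcal A}$ is bounded. So $B_n$ converges along a subsequence to an affine function $bu+b_0$. It follows that
$$
\big((bu+b_0)(\Phi+c_1)\big)'=2\Phi+c_2
$$
away from the corners of $\Phi$. Differentiating on a piece where $\Phi'\ne0$ gives $b=1$. Hence $(u+b_0)\Phi'=\Phi+c_3$ for a constant $c_3$.

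The ratio $(\Phi+c_3)/(u+b_0)$ is therefore constant on each side of $-b_0$. Since $\Phi$ is bounded, both constants are zero. Then $\Phi$ is constant, a contradiction. This proves (2). ∎

### A.2 Proof of Theorem 3.3

We use Le Cam's two-point argument. If $h^2(G,G')\le1/(8n)$, the two sample laws are within total variation distance $1/2$. Consequently $\mathcal R_n(\kappa)\ge\mathcal L(G,G')/4$.

Fix a variance $\nu$ and put $t=g(x,\theta_0)$. For $|\mu-t|\le1$ and fixed $j$,
$$|\partial_\mu^jf(y|\mu,\nu)|\le Cf(y|t,\nu)e^{C|y|},\qquad f(y|\mu,\nu)\ge cf(y|t,\nu)e^{-C|y|}.$$
Since $h^2(p,p')\le\int(p-p')^2/p$, any two mixtures of these densities satisfy
$$
|p-p'|\le\delta f(y|t,\nu)e^{C|y|}\quad\Longrightarrow\quad h(p,p')\le C'\delta.\tag{14}
$$

Fix a unit vector $\omega$. For a centered random variable $\xi$ with at most two values and small $\varepsilon$, let $G_\xi$ be the law of $(\theta_0+\varepsilon\xi\omega,\nu)$. Write
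$$
b=g(x,\theta_0+\varepsilon\xi\omega)-t=\varepsilon\xi A(x)+\varepsilon^2\xi^2B(x)+O(\varepsilon^3),\qquad
s_j=\frac{\mathbb E_\xi[w(t+b)b^j]}{\mathbb E_\xi[w(t+b)]}.
$$
Taylor's formula gives
$$p_{G_\xi}=f+s_1\partial_\mu f+\tfrac12s_2\partial_\mu^2f+O(\varepsilon^3fe^{C|y|}),$$
with $f$ and its derivatives evaluated at $(y|t,\nu)$.

**Part (a).** Let $V_0$ be the variation of $w$ on $[t-C\varepsilon,t+C\varepsilon]$. It is bounded. By Fubini's theorem and the bounded density of $t$, we have $\mathbb E_XV_0^2\le C\,\mathbb E_XV_0\le C'\varepsilon$.

Compare $\xi=0$ with a uniform random sign. In both cases $s_1=O(\varepsilon^2+\varepsilon V_0)$ and $s_2=O(\varepsilon^2)$. By (14), the squared Hellinger distance is $O(\varepsilon^3)$, while the loss is $\varepsilon$. Take $\varepsilon=cn^{-1/3}$.

**Part (b).** Let $V_1$ be the variation of the right derivative $w'$ on the same interval. Again $\mathbb E_XV_1^2=O(\varepsilon)$, and
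$$w(t+b)=w(t)+w'(t)b+O(\varepsilon V_1).$$
Let $\xi$ equal $1$ with probability $2/3$ and $-2$ otherwise. For both $\xi$ and $-\xi$,
$$
s_1=2\varepsilon^2\Big(B+A^2\frac{w'(t)}{w(t)}\Big)+O(\varepsilon^3+\varepsilon^2V_1),\qquad s_2=2\varepsilon^2A^2+O(\varepsilon^3).
$$
Thus $h^2(G_\xi,G_{-\xi})=O(\varepsilon^5)$, while the loss is a positive multiple of $\varepsilon$. Take $\varepsilon=cn^{-1/5}$. ∎

### A.3 Proof of Theorem 3.4

Fix an interior expert $g_0$ and a variance $\nu$. For $(\beta,\gamma)$ near $(0,1)$, consider the experts $g=(g_0-\beta)/\gamma$. This parametrization is bi-Lipschitz onto its image.

Let $\tau_1,\dots,\tau_M$ be the breakpoints. The condition $g>\tau_m$ reads $g_0>\beta+\tau_m\gamma$. It is therefore invariant along the direction $v_m=(-\tau_m,1)$.

For $j\in\{0,\dots,k\}^M$, place weight $2^{1-kM}\prod_m\binom k{j_m}$ at the point
$$(\beta,\gamma)=(0,1)+\varepsilon\sum_mj_mv_m.$$
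Let $G_+$ collect the terms with even $\sum_mj_m$, and let $G_-$ collect the rest. Both are probability measures.

Each has at most $\lceil(k+1)^M/2\rceil$ atoms. If the breakpoints are equally spaced, a location depends only on $\sum_mj_m$ and $\sum_m(m-1)j_m$. There are then at most $2k^2M^3$ locations. Under either hypothesis, $G_\pm\in\mathcal G_N$ for small $\varepsilon$.

In the coordinates $(\beta,\gamma)$, integration against $G_+-G_-$ is a nonzero constant times the operator $\prod_m(\mathrm{Id}-T_{\varepsilon v_m})^k$, evaluated at $(0,1)$. Here $T$ denotes translation. The Fourier multiplier of this operator is not identically zero, so $G_+\ne G_-$. By scaling, $\mathcal L(G_+,G_-)\ge c\varepsilon$.

Away from the breakpoints, write
$$w(t)=w_0(t)+\sum_m1_{t>\tau_m}w_m(t),\qquad w_m\in C^\infty(\mathbb R).$$
Each corresponding term of $w(g)f(y|g,\nu)$ is smooth along one of the directions $v_m$. The $k$-th difference in that direction is $O(\varepsilon^kf(y|g_0,\nu)e^{C|y|})$. The remaining differences cost only a constant factor.

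For almost every $x$, the numerators in (1) therefore differ by at most this amount. The same argument shows that the denominators differ by $O(\varepsilon^k)$. By (14), $h(G_+,G_-)\le C\varepsilon^k$. The two-point argument with $\varepsilon=cn^{-1/(2k)}$ completes the proof. ∎

### A.4 Proof of Proposition 3.1

We use the standard bracketing argument. First, there are $C,c>0$ such that
$$
\sup_{\theta,t}\,\mathbb P\big(|g(X,\theta)-t|\le\rho\big)\le C\rho^c\qquad(0<\rho<1).\tag{15}
$$
Indeed, each expert is analytic and nonconstant. Near every point of $\overline{\mathcal X}\times\Theta$, some directional derivative in $x$ of order $j\ge1$ is therefore bounded away from zero. The one-dimensional sublevel estimate [13] states that $|\phi^{(j)}|\ge a$ on an interval implies $|\{|\phi|\le\rho\}|\le C_j(\rho/a)^{1/j}$. Fubini's theorem and compactness give (15).

Cover the parameter vectors $(\pi_i,\theta_i,\nu_i)_{i\le N}$ by cells of diameter $\rho$, and fix a representative $G_0$ in each cell. Let $E$ be the set of inputs at which some expert of this representative, including those of weight zero, is within $C\rho$ of a breakpoint. Let $F(y)$ be an integrable envelope for the Gaussian densities and their first parameter derivatives. For every $G$ in the cell,
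$$
|p_G-p_{G_0}|\le C\big(\rho+1_E(x)\big)F(y).
$$

Take $\rho$ to be a sufficiently large negative power of $n$. By (15), we obtain at most $n^{C_1}$ cells, each with a function $U$ such that
$$p_G\le U,\qquad\mathbb E_X\int(U-p_G)\,dy\le n^{-2}$$
throughout the cell.

Suppose that a cell contains some $G$ with $h^2(G,G_*)>\delta$. By Cauchy–Schwarz, $\mathbb E\sqrt{U/p_{G_*}}\le1-\delta+1/n$. If $\widehat G_n$ belongs to this cell, then $\prod_j(U/p_{G_*})(X_j,Y_j)\ge e^{-1}$. Markov's inequality and a union bound yield
$$
\mathbb P\big(h^2(\widehat G_n,G_*)>\delta\big)\le n^{C_1}e^{3/2-n\delta}.
$$
Taking $\delta=C\log n/n$ with $C$ large proves the proposition. ∎

## References

[1] N. V. Nguyen, H. Nguyen, Q. Pham, V. Nguyen, S. Ramasamy and N. Ho. CompeteSMoE – Statistically guaranteed mixture of experts training via competition. arXiv:2505.13380, 2025.

[2] Q. Pham et al. CompeteSMoE – Effective training of sparse mixture of experts via competition. arXiv:2402.02526, 2024.

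[3] H. Nguyen, T. Nguyen and N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*, 2023.

[4] Y. Zhang and Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265, 2026.

[5] H. Nguyen, D. Le, A. Rinaldo and N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.

[6] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

[7] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[8] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[9] A. Rényi. On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1952.

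[10] J. Matoušek, A. Přívětivý and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics*, 2008.

[11] M. F. Atiyah and I. G. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

[12] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 1996.

[13] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 1999.
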